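# The chromatic number of random hypergraphs, from sparse to dense

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $k\ge3$ we locate the chromatic number of the random $k$-uniform hypergraph on two explicit consecutive values, provided that the average degree diverges and the edge probability satisfies $p\le(1-\varepsilon)p^*$. Here $p^*$ is an explicit multiple of $(\ln n)^{3-2k}$, and its constant is optimal. For larger $p\le1-\varepsilon$ we express the chromatic number through the largest independent sets and obtain central limit theorems. These two results exclude a narrow window around $p=(\ln n)^{2-k}$, and parameters at which the expected number of large independent sets is close to a critical power of $n$.

## 1 Introduction

Results on coloring random hypergraphs are of two kinds. When the number of colors is fixed, the second moment method locates the colorability threshold very accurately. When the number of colors may grow freely with the number of vertices, only the leading order of the chromatic number has been available. This paper obtains the precision of the first kind of result in nearly the generality of the second.

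Fix $k\ge3$, and let $\mathcal G$ be the hypergraph on $[n]$ that contains each $k$-set independently with probability $p=p(n)$. A set of vertices is *independent* if it contains no edge. The chromatic number $\chi$ is the least number of independent sets that partition $[n]$. Ayre, Coja-Oghlan and Greenhill [3] proved that, for large fixed $q$, the edge density at which $q$-colorability is lost lies between
$$(q^{k-1}-1/2)\ln q-\ln2-1.01\ln q/q\qquad\text{and}\qquad(q^{k-1}-1/2)\ln q.$$
Hence, when the average degree is a large constant, the first moment predicts $\chi$ to within one. We ask how far this remains true as the density grows, and what happens afterwards.

Put $\lambda=-\ln(1-p)$ and
$$\Phi(q)=n\ln\frac ne-q\ln\frac qe+\min_{x>0}\Big\{q\ln\sum_{t\ge1}\frac{e^{-\lambda\binom tk}x^t}{t!}-n\ln x\Big\},\qquad p^*=k!\Big(\frac k{2(k-1)}\Big)^{k-1}(\ln n)^{3-2k}.$$
Let $\xi$ be the least zero of $\Phi$ in $(0,n)$. We say that $\chi=\lceil\xi+o(1)\rceil$ w.h.p. if for every fixed $\eta>0$ we have $\lceil\xi-\eta\rceil\le\chi\le\lceil\xi+\eta\rceil$ w.h.p. Throughout, $\varepsilon\in(0,1)$ is fixed.

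**Theorem 1.1.** *If $n^{k-1}p\to\infty$ and $p\le(1-\varepsilon)p^*$, then $\chi=\lceil\xi+o(1)\rceil$ w.h.p.*

Thus $\chi$ takes a single explicit value unless $\xi$ is close to an integer. If $p\le n^{-(k-1)/2}$, then $\xi$ can be replaced by the solution $\bar q>1$ of
$$\bar q^{\,k-1}\ln\bar q=\lambda n^{k-1}/k!.\tag{1.1}$$

Beyond $p^*$ the color classes start to condense on the maximum independent sets, which are scarce, and $\chi$ inherits their fluctuations. Let $\mu_t=\binom nt(1-p)^{\binom tk}$ be the expected number of independent $t$-sets.

**Theorem 1.2.** *Suppose that $p^*/2\le p=o\big((\ln n)^{2-k}(\ln\ln n)^{1-k}\big)$. Let $\alpha$ be the largest integer with $\mu_\alpha\ge1$, write $\mu_\alpha=n^\theta$, and put $\beta=(p^*/p)^{1/(k-1)}$. Assume that $\varepsilon\le\theta\le k-1-\varepsilon$. Then there is a function $\zeta$ of the family of independent $\alpha$-sets, given explicitly in Section 7, such that $\chi=\lceil\zeta+o(1)\rceil$ w.h.p. Moreover, there are deterministic $q^*$ and*
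$$\varsigma=n^{\min\{\theta/2,\ 1-\beta-\theta/2\}+o(1)}$$
*such that $(\zeta-q^*)/\varsigma$ converges in distribution to a standard Gaussian.*

The exponent $\theta$ runs through a period of length $k-1+o(1)$ each time $p$ changes by a factor $1+\Theta(1/\alpha)$. So there are $p\sim(1+\varepsilon)p^*$ at which $\chi$ has Gaussian fluctuations of polynomial size. In particular, the constant in Theorem 1.1 cannot be improved.

At still higher densities, including $p=1/2$, there is an exact formula.

**Theorem 1.3.** *Suppose that $p\le1-\varepsilon$ and $p(\ln n)^{k-2}\to\infty$. Let $a$ be the largest integer with $\mu_a\ge n$, and assume that $\mu_a\ge n^{1+\varepsilon}$ and $\mu_{a+1}\le n^{1-\varepsilon}$. Let $\nu$ be the maximum number of disjoint independent $(a+1)$-sets. Then w.h.p.*
$$\chi=\Big\lceil\frac{n-\nu}a\Big\rceil.$$
*If $\mu_{a+1}\to0$, then $\chi=\lceil n/a\rceil$ w.h.p. If $\mu_{a+1}\to\infty$, then $(\nu-\mathbf E\nu)/\sqrt{\mu_{a+1}}$ converges in distribution to a standard Gaussian.*

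Theorems 1.2 and 1.3 each omit an $O(\varepsilon)$ fraction of every period. We also leave open the window between their ranges of $p$, and we do not treat $k=2$ or $p\to1$.

The second moment argument of [3] maximizes a function of a $q\times q$ overlap matrix over part of the Birkhoff polytope. Its error terms depend on $q$. We instead expand the second moment in factorial moments of the overlap matrix, and compare these with the moments of independent Poisson variables. The resulting bound is sharp to within a factor $1+o(1)$, however slowly $q$ grows and until $q$ is nearly linear in $n$. It is also robust enough to survive conditioning on all maximum independent sets.

**Notation.** Asymptotic notation refers to $n\to\infty$, and constants may depend on $k$ and $\varepsilon$. We write $\tilde o(1)$ for a quantity that is smaller in absolute value than every fixed negative power of $\ln n$. Further, $(x)_l=x(x-1)\cdots(x-l+1)$ and
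$$N=\binom nk,\qquad\omega(t)=e^{\lambda\binom tk},\qquad w_t=\frac1{t!\,\omega(t)},\qquad u(t)=\ln(n^tw_t),\qquad\delta=\frac1{4k^2}.$$
Thus a given $t$-set is independent with probability $1/\omega(t)$.

## 2 Related work

For graphs, Bollobás [4] and Łuczak [16] found the leading order of $\chi$. Alon and Krivelevich [2] proved two-point concentration for $p\le n^{-1/2-\varepsilon}$. Achlioptas and Naor [1] identified the two values at constant average degree, and Coja-Oghlan, Panagiotou and Steger [6] gave three explicit values for $p\le n^{-3/4-\varepsilon}$.

At $p=1/2$, Heckel [11] and Heckel and Riordan [13] proved that $\chi$ is not tightly concentrated. The Zigzag Conjecture, stated in [13], attributes the fluctuations to the numbers of very large independent sets. The two branches of the exponent in Theorem 1.2 correspond to the two mechanisms in that conjecture. Heckel and Panagiotou [12] proved two-point concentration in the uniform random graph of density $1/2$ when the two largest class sizes are forbidden. Their use of optimal profiles and partial colorings is the closest precedent for our Sections 4 and 5.4.

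For graphs with $p\to1$, Surya and Warnke [18] proposed that a near-optimal coloring packs maximum independent sets and covers the rest with sets that are one smaller. Yan [19, 20] studied that regime further. Theorem 1.3 shows that this strategy is exactly optimal for dense hypergraphs.

For $k\ge3$, the leading order of $\chi$ is due to Krivelevich and Sudakov [15]. Dyer, Frieze and Greenhill [9] extended [1] to hypergraphs of constant average degree, and [3] sharpened their bounds. The closest earlier results to Theorem 1.1 are those of Demidovich and Shabanov [7, 8]. They proved two-point concentration, and found two or three explicit values, when the average degree does not grow too quickly.

We use two further ideas from the literature. Fact 6.2 is the key step in Boppana and Spencer's proof of Janson's inequality [5]. The coupling in Section 8 adapts one of Riordan [17].

## 3 Outline

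**The first moment.** It is useful to allow a cap $a\in\mathbb N\cup\{\infty\}$ on the class sizes. Let $W_a(x)=\sum_{1\le t<a}w_tx^t$ and
$$\Phi_a(n,q)=n\ln(n/e)-q\ln(q/e)+\min_{x>0}\{q\ln W_a(x)-n\ln x\}.$$
This function is concave in $q$, and $\Phi_\infty(n,q)=\Phi(q)$. Let $Z_{q,a}$ count the unordered partitions of $[n]$ into $q$ nonempty independent sets of size less than $a$. Then
$$\mathbf EZ_{q,a}=\frac{n!}{q!}[x^n]W_a(x)^q\le3\sqrt n\,e^{\Phi_a(n,q)}.\tag{3.1}$$

Given $q$, we always write $s=n/q$ and $v=\sqrt{s/\ln q}$. Call $(n,q)$ *critical* if
$$q\to\infty,\qquad s/\ln n\to\infty,\qquad\lambda s^{k-1}/k!=\ln q+o(1).\tag{3.2}$$
In this case Stirling's formula gives $u(\lfloor s\rfloor)\sim s$. Also, $u(t)-u(t+1)=\lambda\binom t{k-1}-\ln\frac n{t+1}\sim(k-1)\ln q$ for $t\sim s$. Hence
$$u(t)=(1+o(1))s-(k-1+o(1))(t-s)\ln q\qquad\text{for }t\sim s.\tag{3.3}$$
Similarly, suppose that $p^*/2\le p\le1-\varepsilon$, and let $\alpha$ be as in Theorem 1.2 or equal to $a+1$ in Theorem 1.3. Then
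$$\lambda\alpha^{k-1}/k!\sim\ln n,\qquad\mu_t\sim e^{u(t)}\quad\text{and}\quad\mu_t/\mu_{t+1}=n^{k-1+o(1)}\quad\text{for }t\sim\alpha.\tag{3.4}$$

**Proposition 3.1.** *Suppose that $n^{k-1}p\to\infty$ and $p=o((\ln n)^{2-k})$. Let $a=\infty$, or let $p\ge p^*/2$ and $a=\alpha$. The least zero $\xi_a$ of $\Phi_a(n,\cdot)$ satisfies*
$$\xi_a=\bar q+O\Big(\frac{\bar q^{\,2}\ln n}{n\ln\bar q}\Big)=\bar q\big(1+o(1/\ln\bar q)\big).$$
*For every $q=\bar q(1+o(1/\ln\bar q))$ the pair $(n,q)$ is critical and $\partial_q\Phi_a\sim(k-1)s\ln q$. If $a=\alpha$, then also $\alpha-s\sim v^2/(k-1)$.*

The first estimate justifies the remark preceding (1.1).

**Tame profiles.** A *profile* is a sequence $\mathbf t=(t_1,\dots,t_q)$ of positive integers with sum $n$. Let $q_t$ be the number of entries equal to $t$, and put $f=\sum_i\binom{t_i}k$. The number $Z_{\mathbf t}$ of unordered partitions into independent sets of these sizes has mean
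$$\mathbf EZ_{\mathbf t}=n!\prod_iw_{t_i}\Big/\prod_tq_t!.\tag{3.5}$$
Borrowing a word from [3, 12], we call $\mathbf t$ *tame* if the following hold for some constant $\gamma>0$.

**T1:** $\sum_i\exp\big(\gamma(t_i-s)^2/v^2\big)\le q/\gamma$.

**T2:** $u(t_i)\ge(2+\gamma)\ln q+\gamma sq^{-1/4}$ for all $i$.

By Jensen's inequality, **T1** implies that every nonempty $I\subseteq[q]$ satisfies
$$\frac1{|I|}\sum_{i\in I}|t_i-s|=O\Big(v\sqrt{\ln(2q/|I|)}\Big).\tag{3.6}$$
In particular, $t_i=s+O(\sqrt s)$ for all $i$. In Section 4 we prove Proposition 3.1 and the following statement.

**Proposition 3.2.** *Let $(n,q)$ be a critical pair of integers with $(a-s)/v\to\infty$. There is a profile with entries less than $a$ that satisfies **T1**,*
$$\max_it_i\le s+(1+o(1))\sqrt{s\Big/\binom k2}\qquad\text{and}\qquad\ln\mathbf EZ_{\mathbf t}\ge\Phi_a(n,q)-O(\sqrt s\ln q).$$

**The second moment.** For partitions $\sigma,\tau$, let $\langle\sigma,\tau\rangle$ be the number of $k$-sets that lie both within a class of $\sigma$ and within a class of $\tau$. The main estimate of the paper is proved in Section 5.

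**Proposition 3.3.** *Let $(n,q)$ be critical and let $\mathbf t$ be tame. Let $U,U'$ be $n$-sets with $|U\setminus U'|=\Delta$. Let $\sigma,\tau$ be independent uniformly random partitions of $U$ and $U'$ with profile $\mathbf t$. Then*
$$\mathbf Ee^{\lambda\langle\sigma,\tau\rangle}\le(1+o(1))e^{\lambda f^2/N}+\frac{e^{o(s)-\Delta/6}}{\mathbf EZ_{\mathbf t}}.$$

*Proof of Theorem 1.1.* Fix $\eta\in(0,1)$. If $q$ is the largest integer below $\xi-\eta$, then $\Phi(q)\le-\eta s\ln q$ by Proposition 3.1. Since color classes can be split, (3.1) shows that $\chi>q$ w.h.p.

Now let $q=\lceil\xi+\eta\rceil$, so that $\Phi(q)\ge\eta s\ln q$. Take $\mathbf t$ from Proposition 3.2. The assumption $p\le(1-\varepsilon)p^*$ and (3.2) give
$$s\ge(1+\Omega(1))\frac{2(k-1)}k\ln^2q.$$
Therefore $(k-1)(t_i-s)\ln q\le(1-\Omega(1))s$, and $u(t_i)=\Omega(s)$ by (3.3). So $\mathbf t$ is tame.

We can generate $\mathcal G$ by drawing $\mathrm{Po}(\lambda N)$ independent uniformly random edges. Since $\lambda N\ge q^3$, w.h.p. there are at most $m=\lceil(1+q^{-5/4})\lambda N\rceil$ draws. Let $Z$ count the colorings with profile $\mathbf t$ after exactly $m$ draws. Then
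$$\frac{\mathbf EZ^2}{(\mathbf EZ)^2}=\mathbf E\Big(\frac{1-2f/N+\langle\sigma,\tau\rangle/N}{(1-f/N)^2}\Big)^m\le\mathbf Ee^{\lambda'(\langle\sigma,\tau\rangle-f^2/N)},\qquad\lambda'=\frac m{N(1-f/N)^2}.$$
As $f/N=O(q^{1-k})$, we have $\lambda'=(1+O(q^{-5/4}))\lambda$. Replacing $\lambda$ by $\lambda'$ preserves (3.2), and it changes $u(t_i)$ and $\ln\mathbf EZ_{\mathbf t}$ by $o(s)$. Proposition 3.3 with $\lambda'$ and $\Delta=0$ thus gives $\mathbf EZ^2\sim(\mathbf EZ)^2$. Hence $\chi\le q$ w.h.p. ∎

**Beyond $p^*$.** When $p>p^*$, condition **T2** can fail. In Section 7 we therefore condition on the maximum independent sets, take some of them as color classes, and apply Proposition 3.3 to the remaining vertices. This is why the proposition allows $U\ne U'$. Section 6 contains the tools for this step and for the proof of Theorem 1.3 in Section 8.

## 4 The first moment

### 4.1 The class sizes: proof of Proposition 3.1

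Let $x$ be the minimizer in the definition of $\Phi_a(n,q)$. Put $W=W_a(x)$ and $\rho_t=w_tx^t/W$ for all $t\ge1$. Then $(\rho_t)_{t<a}$ is a probability distribution with mean $s$.

**Lemma 4.1.** *Suppose that $q\to\infty$, $s/\ln n\to\infty$, $\lambda s^{k-1}/k!\sim\ln q$ and $(a-s)/v\to\infty$. Then $\ln x=O(\ln n)$, the distribution has variance $\Theta(v^2)$, and*
$$\rho_t=\Theta(1/v)\exp\Big(-\Big(\binom k2+o(1)\Big)\frac{(t-s)^2}{v^2}\Big)\qquad\text{for }t\sim s.\tag{4.1}$$
*The upper bound in (4.1) holds for all $t\ge s$. It also holds for all $t\le s$ if $\binom k2$ is replaced by a small positive constant.*

*Proof.* The second difference of $-\ln w_t$ is $\lambda\binom{t-1}{k-2}+\ln(1+1/t)>0$. It equals $(k(k-1)+o(1))/v^2$ for $t\sim s$. It is at least that large for $t\ge s$, and it is $\Omega(1/v^2)$ for $t\ge s/2$.

Consider any $x$ for which $w_tx^t$ peaks at some $t^*\in[s-v,s+v]$. Summing the second differences twice gives the asserted bounds with $t^*$ in place of $s$. For $t<s/2$ we use that $w_tx^t$ is increasing. The cap lies far in the tail, because $(a-s)/v\to\infty$. Since $v\to\infty$, dominated convergence shows that the mean is $t^*+o(v)$ and the variance is $\Theta(v^2)$.

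The mean is continuous and increasing in $x$. So the minimizer is such an $x$, and $t^*=s+o(v)$. Finally, $x$ lies between $w_{t^*-1}/w_{t^*}$ and $w_{t^*}/w_{t^*+1}$, whence $\ln x=O(\ln n)$. ∎

*Proof of Proposition 3.1.* The assumptions on $p$ ensure that $(n,\bar q)$ is critical. Let $q=\bar q(1+h/\ln\bar q)$ with $|h|\le1/(2k)$. Then
$$\lambda s^{k-1}/k!=\ln q-(k-1)h+o(1).$$
If $a=\alpha$, then $u(\alpha)=O(\ln n)=o(s)$, and (3.3) applied at $\bar q$ gives $\alpha-s=(1/(k-1)+h+o(1))v^2$. So Lemma 4.1 applies in either case.

Taking $t=\lfloor s\rfloor$ in (4.1), we get $\ln W-s\ln x=\ln w_t+O(\ln n)$. Hence
$$\Phi_a(n,q)=n\big(\ln q-\lambda s^{k-1}/k!\big)+O(q\ln n)=\big((k-1)h+o(1)\big)n.$$
By concavity, the least zero has $h=o(1)$, and the derivative in $h$ is $(k-1+o(1))n$ whenever $h=o(1)$. This gives the formula for $\partial_q\Phi_a$. The estimate for $\xi_a$ follows because $\Phi_a(n,\bar q)=O(\bar q\ln n)$. ∎

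### 4.2 Rounding: proof of Proposition 3.2

In this subsection sums over $t$ run over $1\le t<a$. Begin with $\lfloor q\rho_t\rfloor$ classes of size $t$ for each $t$. There remain
$$D=\sum_t\big(q\rho_t-\lfloor q\rho_t\rfloor\big)$$
classes to be formed. Share the remaining vertices among them as equally as possible. By Jensen's inequality, the resulting profile has entries less than $a$ and satisfies
$$\sum_iF(t_i)\le q\sum_t\rho_tF(t)\qquad\text{for every convex sequence }F.\tag{4.2}$$

The choice $F(t)=\exp(\gamma(t-s)^2/v^2)$ with small $\gamma$ gives **T1**. For any fixed $c<\binom k2$, the choice $F(t)=\exp(c\max\{t-s,0\}^2/v^2)$ makes the right side of (4.2) $O(q)$. This gives the bound on $\max_it_i$.

Next, Lemma 4.1 implies that $\sum_t\min\{1,\sqrt{q\rho_t}\}=O(\sqrt s)$, and in particular $D=O(\sqrt s)$. For $0<y\le q$ we have $\ln\lfloor y\rfloor!\le y\ln(y/e)+O(\ln q)\min\{1,\sqrt y\}$. Since $\prod_tq_t!\le q^D\prod_t\lfloor q\rho_t\rfloor!$, we obtain
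$$\sum_t\ln q_t!\le q\ln(q/e)+q\sum_t\rho_t\ln\rho_t+O(\sqrt s\ln q).$$
On the other hand, (4.2) with $F(t)=-\ln\rho_t$ yields
$$\sum_i\ln w_{t_i}\ge q\ln W-n\ln x+q\sum_t\rho_t\ln\rho_t.$$
Substituting these two bounds into (3.5) completes the proof. ∎

## 5 The second moment

In this section we prove Proposition 3.3, whose assumptions remain in force.

### 5.1 Overview

Expanding a product over $k$-sets gives
$$\omega(x)=\sum_lc_l\binom xl,\qquad c_l=\sum_F(e^\lambda-1)^{|F|},$$
where $F$ ranges over the $k$-uniform hypergraphs on $[l]$ without isolated vertices. Thus $c_0=1$ and $0\le c_l\le\omega(l)$.

Label the classes of $\sigma$ and $\tau$ by $[q]$, and let $n_{ij}$ be the size of the intersection of class $i$ of $\sigma$ with class $j$ of $\tau$. Then $e^{\lambda\langle\sigma,\tau\rangle}=\prod_{i,j}\omega(n_{ij})$. To compute $\mathbf E\prod_{i,j}\binom{n_{ij}}{l_{ij}}$, choose disjoint subsets of $U\cap U'$ of sizes $l_{ij}$, and multiply by the probability that they fall into the prescribed classes. We get
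$$\mathbf Ee^{\lambda\langle\sigma,\tau\rangle}=\sum_{(l_{ij})}\frac{(n-\Delta)_L}{(n)_L}\cdot\frac{\prod_i(t_i)_{l_{i\cdot}}\prod_j(t_j)_{l_{\cdot j}}}{(n)_L}\prod_{i,j}\frac{c_{l_{ij}}}{l_{ij}!}.\tag{5.1}$$
Here $l_{i\cdot}$, $l_{\cdot j}$ and $L$ are the row sums, the column sums and the total. Only matrices with $l_{i\cdot}\le t_i$, $l_{\cdot j}\le t_j$ and $L\le n-\Delta$ contribute. We bound the first fraction by one.

Call an entry *large* if it exceeds $\ell=\lfloor(1-\delta)s\rfloor$. No row or column contains two large entries. Let $S_r$ be the contribution to (5.1) of the matrices with exactly $r$ large entries. Proposition 3.3 follows from three lemmas.

**Lemma 5.1.** $S_0\le(1+o(1))e^{\lambda f^2/N}$.

**Lemma 5.2.** $\sum_{1\le r\le q/2}S_r=o(1)$.

**Lemma 5.3.** $\sum_{r>q/2}S_r\le e^{o(s)-\Delta/6}/\mathbf EZ_{\mathbf t}$.

### 5.2 A single entry

Put
$$G(y)=\sum_{l\le\ell}c_l\frac{y^l}{l!},\qquad b=\frac{\lambda(s/q)^{k-1}}{(k-1)!}=O(q^{1-k}\ln q),\qquad b^*=b-1+e^{-b}\ge0.$$

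**Claim 5.4.**

*(i) We have $G(11sq^{\delta-1})^{q^2}\le\exp(sq^{-1/2}+o(1))$.*

*(ii) If $y=(1+O(s^{-1/2}))s/q$, then $e^{b^*y}G(e^{-b}y)\le\exp(\lambda y^k/k!+o(q^{-2}))$.*

*Proof.* Let $K=\max\{sq^{2\delta-1},8/\delta\}$. For $y\le11sq^{\delta-1}$ and $T\sim\mathrm{Po}(y)$ we have $G(y)=\mathbf E\sum_{l\le\ell}c_l\binom Tl$. The inner sum is at most $\omega(T)$, and also at most $2^T\omega(\min\{T,\ell\})$. So a value $T=j>K$ contributes at most $e^{-y}$ times
$$\Big(\frac{2ey}j\Big)^j\omega(\min\{j,\ell\})\le\Big(O(1)\frac{q^{\delta-1+z^{k-1}}}z\Big)^j,\qquad z=\frac{\min\{j,\ell\}}s\in[q^{2\delta-1},1-\delta].$$
The base is log-convex in $z$, and it is at most $q^{-\delta/2}$ at both ends of the interval. Hence
$$G(y)\le\mathbf E[\omega(T);T\le K]+e^{-y}O(q^{-4}).\tag{5.2}$$

The expectation in (5.2) is at most $\exp(\lambda K^k)$. If $K=8/\delta$, it is also at most $1+O(\lambda y^k)$. In either case $\ln G(y)=O(\lambda(sq^{2\delta-1})^k+q^{-4})$. Part (i) follows, because $q^2\lambda(sq^{2\delta-1})^k=O(sq^{6\delta-1}\ln q)$.

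For (ii), apply (5.2) at $e^{-b}y$ and rewrite the expectation in terms of $T\sim\mathrm{Po}(y)$. This gives
$$e^{b^*y}G(e^{-b}y)\le e^{\lambda y^k/k!}\,\mathbf E[e^g;T\le K]+O(q^{-4}),\qquad g=\lambda\binom Tk-\frac{\lambda y^k}{k!}-b(T-y).$$
We have $\mathbf Eg=0$. The factorial moments of the Poisson distribution give
$$\mathbf Eg^2=y\Big(\frac{\lambda y^{k-1}}{(k-1)!}-b\Big)^2+\lambda^2\sum_{j=2}^k\frac{y^{2k-j}}{j!\,(k-j)!^2}=O(b^2+\lambda^2y^k)=O(q^{-3}\ln^2q).$$
The quantity $1+g+g^2$ is always positive, and it is at least $e^g$ when $g\le1$. It therefore remains to show that $\mathbf E[e^g;\,g>1,\,T\le K]=o(q^{-2})$.

If $K=8/\delta$, then $g=O(\lambda)=o(1)$ for $T\le K$, so the event is empty. Otherwise $\lambda K^{k-1}=o(1/q)$. With $Y=|T-y|/\sqrt K$, Taylor's theorem then gives
$$g\le O(\lambda K^{k-1})(Y^2+1)\le(Y^2+1)/q\qquad\text{for }T\le K.$$
The Poisson rate function has second derivative at least $1/K$ on $(0,K]$. So the Chernoff bound yields $\mathbf P[Y\ge y',\,T\le K]\le2e^{-y'^2/2}$ for all $y'\ge0$. As $g>1$ forces $Y^2>q-1$, the expectation in question is $O(e^{-q/8})$. ∎

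### 5.3 No large entries: proof of Lemma 5.1

Let $\phi(x)=x+(1-x)\ln(1-x)$, so that $\phi'(x)=-\ln(1-x)$. Define $\phi_0$ by $\phi_0(0)=0$ and $\phi_0'=\min\{\phi',2\}$. Both functions are convex on $[0,1]$, and $\phi_0'(x)\le3x$. Comparing sums with integrals, we find
$$\ln\frac{(t)_l}{t^l}\le-t\phi_0(l/t)+\frac{3l}t,\qquad\ln\frac{(n)_L}{n^L}\ge-n\phi(L/n).$$

Moreover, $2\phi_0(x)-\phi(x)\ge bx-b^*$ on $[0,1]$. Indeed, for $x\le1-e^{-2}$ the left side equals $\phi(x)$, and the right side is a tangent of $\phi$. For larger $x$ the left side is at least $1-6e^{-2}>b$.

Applying Jensen's inequality to the rows and to the columns, we conclude that
$$\frac{\prod_i(t_i)_{l_{i\cdot}}\prod_j(t_j)_{l_{\cdot j}}}{(n)_L}\le\exp\Big(\frac{7L}s-bL+b^*n\Big)\prod_{i,j}\Big(\frac{t_it_j}n\Big)^{l_{ij}}.$$
The right side factorizes over the entries. Put $y_{ij}=e^{7/s}t_it_j/n$, so that $\sum_{i,j}y_{ij}\ge n$. Then Claim 5.4(ii) gives
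$$S_0\le\prod_{i,j}e^{b^*y_{ij}}G(e^{-b}y_{ij})\le\exp\Big(\lambda\sum_{i,j}\frac{y_{ij}^k}{k!}+o(1)\Big).$$
Finally, $\sum_{i,j}y_{ij}^k/k!=(1+O(1/s))f^2/N$, and
$$\lambda f^2/N=O(sq^{2-k}\ln q).\tag{5.3}$$
Since $k\ge3$, the resulting error in the exponent is $o(1)$. ∎

### 5.4 Large entries: proof of Lemmas 5.2 and 5.3

The large entries are specified by sets $I,J\subseteq[q]$ of size $r$, a bijection $\pi:I\to J$, and values $l_i>\ell$ for $i\in I$. Write
$$t(I)=\sum_{i\in I}t_i,\qquad L_1=\sum_{i\in I}l_i,\qquad n'=n-L_1,\qquad D=t(I)+t(J)-2L_1.$$
Note that $n'\ge\max\{\Delta,\ D/2,\ n-t(I)\}$.

If the other entries sum to $L_2\le n'$, then $(n)_L=(n)_{L_1}(n')_{L_2}$. Since $x!\,(e/x)^x$ is increasing,
$$\frac1{(n)_{L_1}}\le\Big(\frac en\Big)^{L_1}\Big(\frac{n'}n\Big)^{n'}.$$
Also, with all powers to the exponent zero read as one,
$$\frac1{(n')_{L_2}}\le\Big(\frac e{n'}\Big)^{L_2}\le\max\Big\{1,\frac{nq^{-\delta}}{n'}\Big\}^{n'}\Big(\frac{eq^\delta}n\Big)^{L_2}.$$
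The other entries contribute at most $(2s)^{2L_2}$ to the numerator of the second fraction in (5.1). So we can sum over them using Claim 5.4(i). With $\psi(l)=e^{l-u(l)}$ and $\Gamma=\max\{n'/n,q^{-\delta}\}^{n'}$, we obtain
$$S_r\le e^{sq^{-1/2}+o(1)}\sum_{I,J,\pi,(l_i)}\Gamma\prod_{i\in I}\binom{t_i}{l_i}\binom{t_{\pi(i)}}{l_i}\psi(l_i).\tag{5.4}$$

Let $r_t(I)$ be the number of $i\in I$ with $t_i=t$, and put
$$A(I)=\prod_tr_t(I)!\prod_{i\in I}\psi(t_i).$$

**Claim 5.5.** *For $0<z\le2$ and fixed $I,J$,*
$$\sum_{\pi,(l_i)}z^D\prod_{i\in I}\binom{t_i}{l_i}\binom{t_{\pi(i)}}{l_i}\psi(l_i)\le2\sqrt{A(I)A(J)}\,\exp(zrsq^{\delta/8-1}).$$

*Proof.* For $\ell\le l\le(1+o(1))s$ we have $\psi(l)/\psi(l+1)=q^{1-k(l/s)^{k-1}+o(1)}$. If $t$ is an entry of the profile and $t-d>\ell$, it follows that
$$z^d\binom td\sqrt{\frac{\psi(t-d)}{\psi(t)}}\le m_d:=\frac{(2zs)^d}{d!}\,q^{-d(1-k^2d/(2s)-o(1))}.$$
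Here $d\le(\delta+o(1))s$, and we put $m_d=0$ for all other $d$. For $d\le\delta^2s/2$ the power of $q$ is at most $q^{-d(1-\delta/16-o(1))}$. For larger $d$ we have $m_d\le q^{-d/2}$. Therefore
$$\Big(\sum_dm_d\Big)^{2r}\le2\exp(zrsq^{\delta/8-1}).\tag{5.5}$$

Consider the symmetric matrix $\kappa(t,t')=\sum_lm_{t-l}m_{t'-l}$, indexed by the sizes occurring in $\mathbf t$. Its row sums, and hence its operator norm, are at most $(\sum_dm_d)^2$. The sum in the claim is at most
$$\Big(\prod_{i\in I}\psi(t_i)\prod_{j\in J}\psi(t_j)\Big)^{1/2}\sum_\pi\prod_{i\in I}\kappa(t_i,t_{\pi(i)}).$$
Let $e_I$ be the indicator vector of the set of rearrangements of $(t_i)_{i\in I}$, scaled to unit length, and define $e_J$ likewise. The sum over $\pi$ equals
$$\Big(\prod_tr_t(I)!\,r_t(J)!\Big)^{1/2}e_I^{\mathsf T}\kappa^{\otimes r}e_J.$$
Since $e_I^{\mathsf T}\kappa^{\otimes r}e_J\le\|\kappa\|^r$, the claim follows from (5.5). ∎

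*Proof of Lemma 5.2.* Let $1\le r\le q/2$. Then $L_1/n\le x:=1.1r/q\le0.55$, so
$$\Gamma=(1-L_1/n)^{n'}\le e^{-(1-x)L_1}\le e^{-(1-x)(t(I)+t(J))/2}\,e^{D/2}.$$
Apply Claim 5.5 with $z=\sqrt e$. As $\prod_tr_t(I)!\le r!$ and $\binom qr^2r!\le q^{2r}$, inequality (5.4) gives
$$S_r\le3\max_{|I|=r}\ \prod_{i\in I}\exp\big(2\ln q+xt_i-u(t_i)+2sq^{-1/2}\big).$$

If $r/q\le\gamma/(4v^2)$, then $xt_i\le(\gamma/2)\ln q$, and **T2** yields $S_r\le3q^{-\gamma r/2}$. Otherwise, (3.6) shows that the average of $|t_i-s|$ over $I$ is $O(v\sqrt{\ln v})=o(s/\ln q)$. By (3.3) the average of $u(t_i)$ is then $(1+o(1))s$, so $S_r\le3e^{-rs/3}$. Summing over $r$ proves the lemma. ∎

*Proof of Lemma 5.3.* Let $r>q/2$ and $h=q-r$. Put $H=hs\ln(q/h)\le n/e$, with $H=0$ if $h=0$. There are $\binom qh^2=e^{o(H)}$ choices of $I$ and $J$.

By (3.5), $A([q])=n!\,(e/n)^n/\mathbf EZ_{\mathbf t}$. By (3.3) and (3.6),
$$\sum_{i\notin I}|\ln\psi(t_i)|=o(hs)+O\big(hv\ln q\sqrt{\ln(q/h)}\big)=o(H),$$
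because $v\ln q=o(s)$. Consequently,
$$A(I),\,A(J)\le e^{o(s)+o(H)}/\mathbf EZ_{\mathbf t}.\tag{5.6}$$

Now $0.9hs\le n'\le0.6n$. We bound $\Gamma^{1/3}$ in three ways:
$$\Gamma^{1/3}\le e^{-\Delta/6},\qquad\Gamma^{1/3}\le e^{-\delta H/4},\qquad\Gamma^{1/3}\le q^{-\delta D/6}+\exp(-nq^{-\delta}/6).$$
The first bound holds since $n'\ge\Delta$. For the second, note that $\delta n'\ln q\ge0.9\delta H$, and that $n'\ln(n/n')\ge0.8H$ by concavity. For the third, distinguish whether $n'\le nq^{-\delta}$, and use $n'\ge D/2$.

Insert the product of these bounds into (5.4). Apply Claim 5.5 once with $z=q^{-\delta/6}$ and once with $z=1$. The two applications produce the factor
$$2\exp(sq^{\delta/8-\delta/6})+2\exp\big(sq^{\delta/8}-nq^{-\delta}/6\big)=e^{o(s)}.$$
The factor $e^{-\delta H/4}$ absorbs all the terms $e^{o(H)}$. Hence (5.6) gives $S_r\le e^{o(s)-\Delta/6}/\mathbf EZ_{\mathbf t}$. There are at most $q=e^{o(s)}$ values of $r$. ∎

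## 6 Large independent sets

From now on we are in the setting of Theorem 1.2, or in that of Theorem 1.3 with $\alpha=a+1$. In both cases (3.4) holds, $\alpha\to\infty$, $\alpha=O(\ln^2n)$ and $\mu:=\mu_\alpha\le n^{k-1-\varepsilon}$. Thus w.h.p. there is no independent set of size $\alpha+1$.

Let $\mathcal I$ be the family of independent $\alpha$-sets, and let $X=|\mathcal I|$. For a family $\mathcal J$ of sets, put
$$\omega_{\mathcal J}(B)=\prod_{Y\in\mathcal J}\omega(|Y\cap B|).$$
Given that all members of $\mathcal J$ are independent, $B$ is independent with probability at most $\omega_{\mathcal J}(B)/\omega(|B|)$.

### 6.1 Overlaps

For a fixed $t$-set $A$, define
$$R_i(t,t')=\sum_B\frac{\omega(|A\cap B|)}{\omega(t')},$$
where $B$ ranges over the $t'$-sets with $B\not\subseteq A$ and $|A\cap B|\ge i$. This is the expected number of such $B$ that are independent, given that $A$ is. We abbreviate $R_i=R_i(\alpha,\alpha)$.

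**Lemma 6.1.** *Let $i\ge1$ be fixed, and let $t,t'\sim\alpha$ with $t\le t'+1$. Then*
$$R_i(t,t')\le n^{o(1)}\big(\mu_{t'}n^{-i}+n^{1-k}\big).$$
*Moreover, $R_1\le\alpha^2\mu/n+R_2$.*

*Proof.* The sets with $|A\cap B|=l$ contribute at most
$$\mu_{t'}(tt'/n)^l\omega(l)\le\mu_{t'}\,n^{-l(1-(l/\alpha)^{k-1}-o(1))}.$$
The case $l=1$ gives the last assertion. The sum over $i\le l\le(1-\delta)t'$ is at most $\mu_{t'}n^{-i+o(1)}$. For $l=t'-d$ with $1\le d\le\delta t'$, the contribution is at most
$$t^{d+1}n^d\exp\Big(-\lambda d\binom l{k-1}\Big)=n^{d(1-k(l/\alpha)^{k-1}+o(1))}.$$
These terms sum to $n^{1-k+o(1)}$. ∎

The next fact, which follows [5], lets us condition on the absence of further independent sets.

**Fact 6.2.** *Given independent Bernoulli variables, let each of the events $\mathcal A,\mathcal B_1,\mathcal B_2,\dots$ state that the variables in some set all vanish. Let $\mathcal N$ be the event that no $\mathcal B_i$ occurs, and assume that $\mathbf P[\mathcal N]>0$. Then*
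$$\mathbf P[\mathcal A]\Big(1-\sum_i\mathbf P[\mathcal B_i\mid\mathcal A]\Big)\le\mathbf P[\mathcal A\mid\mathcal N]\le\mathbf P[\mathcal A],$$
*where the sum is over those $\mathcal B_i$ that share a variable with $\mathcal A$.*

*Proof.* The upper bound is Harris's inequality. Write $\mathcal N=\mathcal N_0\cap\mathcal N_1$, where $\mathcal N_1$ concerns the events in the sum and $\mathcal N_0$ the others. Harris's inequality also gives
$$\mathbf P[\mathcal A\mid\mathcal N]\ge\mathbf P[\mathcal A]\,\mathbf P[\mathcal N_1\mid\mathcal A\cap\mathcal N_0]\ge\mathbf P[\mathcal A]\,\mathbf P[\mathcal N_1\mid\mathcal A].$$
Now apply the union bound. ∎

### 6.2 A central limit theorem

For $A\in\mathcal J$, let $\deg_{\mathcal J}A$ be the number of other members of $\mathcal J$ that meet $A$.

**Lemma 6.3.** *Suppose that $\mu\to\infty$. Let $F$ be a function on families of $\alpha$-sets such that*
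$$|F(\mathcal J)-F(\mathcal J\setminus\{A\})-1|\le\min\{1,\ \varepsilon_1+\varepsilon_2\deg_{\mathcal J}A\}\qquad\text{for all }A\in\mathcal J.$$
*Assume that $\varepsilon_1=\tilde o(1)$, $\varepsilon_2\le1$ and $\varepsilon_2\mu/n=\tilde o(1)$. Then $(F(\mathcal I)-\mathbf EF(\mathcal I))/\sqrt\mu$ is asymptotically standard Gaussian.*

*Proof.* The indicator that an $\alpha$-set is independent depends only on the $k$-sets inside it. The Stein–Chen bound for dependency graphs [14, Theorem 6.23] therefore shows that the total variation distance between $X$ and $\mathrm{Po}(\mu)$ is $O(1/\omega(\alpha)+R_k)=o(1)$. So it suffices to prove that $\operatorname{Var}(F(\mathcal I)-X)=o(\mu)$.

Adding an edge $e$ deletes from $\mathcal I$ the members that contain $e$. Suppose that there are $h$ of them. Deleting them one at a time shows that the square of the change in $F(\mathcal I)-X$ is at most
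$$h(h-1)+\sum_{A\in\mathcal I:\,e\subset A}(\varepsilon_1+\varepsilon_2\deg_{\mathcal I}A).$$
Each $\alpha$-set contains at most $\alpha^k$ sets $e$. The Efron–Stein inequality and Lemma 6.1 now give
$$\operatorname{Var}(F(\mathcal I)-X)\le\alpha^k\mu\,(R_k+\varepsilon_1+\varepsilon_2R_1)=o(\mu).\qquad∎$$

## 7 Condensation: proof of Theorem 1.2

Here $\alpha/(\ln n\ln\ln n)\to\infty$. Since $\mu\ge n^\varepsilon$ and $X$ is asymptotically Poisson, $X\le2\mu$ w.h.p.

### 7.1 The conditional first moment

Let $x$, $W$ and $\rho_t$ be as in Section 4.1, for the pair $(n,\xi_\alpha)$ and the cap $\alpha$. Define
$$z=\frac{\xi_\alpha}W\Big(\frac xn\Big)^\alpha.$$
Then $z\mu\sim\xi_\alpha\rho_\alpha$. By Proposition 3.1 and (4.1), $-\ln\rho_\alpha\sim\frac k{2(k-1)}v^2\sim\beta\ln n$. As $v^2/\ln\ln n\to\infty$, we get
$$z\mu=n^{1-\beta+o(1)},\qquad z\mu/n=\tilde o(1).\tag{7.1}$$

Put $j_1=\lceil40z\mu+\ln^4n\rceil$ and $\mathcal Q=[\xi_\alpha-j_1-2,\ \xi_\alpha+2]$. For real $q\in\mathcal Q$, let
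$$\Psi_q(j)=\begin{cases}\Phi_\alpha(n-j\alpha,\,q-j)&\text{if }0\le j\le j_1,\\ \Psi_q(j_1)+(j-j_1)\ln z&\text{if }j>j_1.\end{cases}$$

At $(n,\xi_\alpha)$ we have $\partial_n\Phi_\alpha=\ln(n/x)$ and $\partial_q\Phi_\alpha=\ln(W/\xi_\alpha)$. To bound the second derivatives, write
$$\Phi_\alpha(n,q)=n\ln(n/e)-q\ln(q/e)-qP(n/q),$$
where $P$ is the Legendre transform of $y\mapsto\ln W_\alpha(e^y)$. Then $P''$ is the reciprocal of the variance in Lemma 4.1. So all second partial derivatives are $O(\alpha^2/q)$ in the region that we use. Since $j_1/n=\tilde o(1)$, it follows that, uniformly in $q\in\mathcal Q$ and $j\ge0$,
$$\Psi_q(j+1)-\Psi_q(j)=\ln z+\tilde o(1),\qquad\partial_q\Psi_q(j)\sim(k-1)\alpha\ln n.\tag{7.2}$$

A *matching* is a family of disjoint sets. Let $M_j$ be the number of matchings of size $j$ in $\mathcal I$, with $M_0=1$, and define
$$\Lambda(q)=\ln\sum_{j\ge0}M_je^{\Psi_q(j)}.$$
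By (7.2), $\Lambda$ increases with slope $(k-1+o(1))\alpha\ln n$. Since $M_j\le\binom Xj$,
$$\Psi_q(0)\le\Lambda(q)\le\Psi_q(0)+2zX.$$
Hence, if $X\le2\mu$, then $\Lambda$ has a unique zero, which lies in $[\xi_\alpha-j_1,\xi_\alpha]$. **We define $\zeta$ to be this zero.** If $X>2\mu$, put $\zeta=\xi_\alpha$. In the same way, $\mathbf E\Lambda$ has a unique zero $q^*$.

Fix $\eta\in(0,1)$. We prove three lemmas, which together give Theorem 1.2.

**Lemma 7.1.** *Let $\varsigma=\sqrt\mu\,\ln(1+z)/((k-1)\alpha\ln n)$. Then $(\zeta-q^*)/\varsigma$ is asymptotically standard Gaussian.*

By (7.1), this $\varsigma$ has the order stated in the theorem.

**Lemma 7.2.** *W.h.p. $\chi\ge\zeta-\eta$.*

**Lemma 7.3.** *W.h.p. $\chi\le\lceil\zeta+\eta\rceil$.*

### 7.2 Fluctuations: proof of Lemma 7.1

Regard $F=\Lambda(q^*)/\ln(1+z)$ as a function of the family of sets. Let $A\in\mathcal J$. Choose a matching $M$ in $\mathcal J\setminus\{A\}$ with probability proportional to $\exp\Psi_{q^*}(|M|)$, and let $y$ be the probability that no member of $M$ meets $A$. By (7.2), adding $A$ increases $\Lambda(q^*)$ by
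$$\ln\big(1+(1+\tilde o(1))zy\big).$$
Any given set belongs to $M$ with probability at most $\min\{1,2z\}$. Thus $y\ge1-\min\{1,2z\}\deg_{\mathcal J}A$.

By concavity of the logarithm, the increment of $F$ lies between $(1-\tilde o(1))y$ and $1+\tilde o(1)$. In view of (7.1), Lemma 6.3 applies with $\varepsilon_2=\min\{1,2z\}$. Finally, $\mathbf E\Lambda(q^*)=0$, and w.h.p.
$$\zeta-q^*=-\frac{\Lambda(q^*)}{(k-1+o(1))\alpha\ln n}.\qquad∎$$

### 7.3 The lower bound: proof of Lemma 7.2

Let $q\in\mathcal Q$ be an integer. Consider partitions into $q$ independent sets of size at most $\alpha$. The expected number with exactly $j$ classes of size $\alpha$ is at most
$$n!\,x^{-n}\frac{W^{q-j}}{(q-j)!}\cdot\frac{(w_\alpha x^\alpha)^j}{j!}\le n!\,x^{-n}\frac{W^q}{q!}\cdot\frac{(2z\mu)^j}{j!}\le e^{O(\ln^3n)}\frac{(2z\mu)^j}{j!}.$$
The last step uses $\Phi_\alpha(n,\xi_\alpha)=0$ and $q\le\xi_\alpha+2$. So w.h.p. no such partition has $j>j_1$, for any $q\in\mathcal Q$.

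Let $Z_q'$ count the partitions with $j\le j_1$. Each consists of a matching $M$ of $\alpha$-sets and a partition $\sigma$ of the other vertices into smaller sets. Condition on $M\subseteq\mathcal I$. The variable $e^{-\Lambda(q)}$ increases when edges are added, while the event that $\sigma$ is proper is decreasing. Therefore Harris's inequality gives
$$\mathbf E\big[\mathbf 1\{M\subseteq\mathcal I,\ \sigma\text{ proper}\}e^{-\Lambda(q)}\big]\le\mathbf P[\sigma\text{ proper}]\ \mathbf E\big[\mathbf 1\{M\subseteq\mathcal I\}e^{-\Lambda(q)}\big].$$
Sum over $\sigma$ using (3.1), and then over $M$. By the definition of $\Lambda$, we get $\mathbf E[Z_q'e^{-\Lambda(q)}]\le3\sqrt n$.

Hence w.h.p. $Z_q'\le n^2e^{\Lambda(q)}$ for all integers $q\in\mathcal Q$. If $q$ is the largest integer below $\zeta-\eta$, then $\Lambda(q)\le-\eta\alpha\ln n$, so $Z_q'=0$. It follows that $\chi>q$. ∎

### 7.4 The upper bound: proof of Lemma 7.3

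**Claim 7.4.** *W.h.p. the following hold.*

*(i) The average of $\omega_{\mathcal I}(B)$ over all $\alpha$-sets $B$ is at most $\ln n$.*

*(ii) Any $h\le2j_1$ members of $\mathcal I$ cover at least $3h\alpha/4$ vertices.*

*Proof.* Call a family *sparse* if any two members share fewer than $2k$ vertices, and each member shares $k$ or more vertices with fewer than $k$ others. There is a constant $C$ such that every sparse family $\mathcal J$ of $\alpha$-sets satisfies
$$\mathbf P[\mathcal J\subseteq\mathcal I]\le(C/\omega(\alpha))^{|\mathcal J|}.$$

The first requirement holds for $\mathcal I$ w.h.p., because $\mu R_{2k}=o(1)$. Now consider $k+1$ members with pairwise intersections below $2k$, the first of which shares at least $k$ vertices with each of the others. The expected number of these configurations is $O(\mu^{k+1}(\alpha^2/n)^{k^2})=o(1)$. Thus $\mathcal I$ is sparse w.h.p.

Expand $\omega_{\mathcal I}(B)=\sum_{\mathcal J\subseteq\mathcal I}\prod_{Y\in\mathcal J}(\omega(|Y\cap B|)-1)$. This gives
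$$\mathbf E[\omega_{\mathcal I}(B);\ \mathcal I\text{ sparse}]\le\exp\Big(\frac C{\omega(\alpha)}\sum_Y\big(\omega(|Y\cap B|)-1\big)\Big)\le e^{C(1+R_k)}=O(1).$$
Markov's inequality yields (i).

For (ii), choose $h$ random $\alpha$-sets one vertex at a time. Each vertex repeats an earlier one with probability at most $2h\alpha/n=o(1)$. So there are more than $h\alpha/4$ repetitions with probability at most $e^{-h\alpha}$. The expected number of sparse subfamilies violating (ii) is therefore at most $\sum_{h\ge1}(C\mu e^{-\alpha})^h=o(1)$. ∎

Condition on $\mathcal I=\mathcal J$, where $\mathcal J$ satisfies Claim 7.4 and $|\mathcal J|\le2\mu$. Let $q=\lceil\zeta+\eta\rceil$, so that $\Lambda(q)\ge\eta\alpha\ln n$. For $j>j_1$ we have
$$M_je^{\Psi_q(j)}\le e^{\Psi_q(0)}(4z\mu)^j/j!\le2^{-j}e^{\Psi_q(0)}.$$
Hence some $j\le j_1$ satisfies $\ln M_j+\Psi_q(j)\ge\eta\alpha\ln n-\ln n$.

The pair $(n-j\alpha,q-j)$ is critical. Apply Proposition 3.2 to it with cap $\alpha$. The resulting profile $\mathbf t$ is tame, since
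$$u(t_i)\ge u(\alpha-1)=(\theta+k-1+o(1))\ln n\ge(2+\varepsilon/2)\ln n,$$
and replacing $n$ by $n-j\alpha$ changes $u(t_i)$ by $o(1)$. With $\mathbf EZ_{\mathbf t}$ given by (3.5) on $n-j\alpha$ vertices, we have
$$\ln(M_j\,\mathbf EZ_{\mathbf t})\ge\tfrac12\eta\alpha\ln n.\tag{7.3}$$

Let $\Omega$ be the set of pairs $(M,\sigma)$, where $M\subseteq\mathcal J$ is a matching of size $j$ and $\sigma$ is a partition of the other vertices with profile $\mathbf t$. Put
$$Q(\sigma)=\sum_B\frac{\omega_{\mathcal J}(B)\,\omega_\sigma(B)}{\omega(\alpha)},$$
where $B$ ranges over the $\alpha$-sets that meet some class of $\sigma$ in at least $k$ vertices. Call $\sigma$ *clean* if $Q(\sigma)\le n^{-\varepsilon/2}$. No class of a clean $\sigma$ shares a $k$-set with a member of $\mathcal J$, since that member would contribute at least one to $Q(\sigma)$.

**Claim 7.5.** *All but an $o(1)$ fraction of the pairs in $\Omega$ are clean.*

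*Proof.* Fix $M$ and $B$, and let $\sigma=(V_1,V_2,\dots)$ be uniformly random. Put $g_i=\omega(|B\cap V_i|)\,\mathbf 1\{|B\cap V_i|\ge k\}$. The law of $V_i$ has density at most $1+o(1)$ with respect to that of a uniformly random $t_i$-subset of $[n]$. By symmetry and Lemma 6.1,
$$\sum_i\mathbf Eg_i\le(1+o(1))\sum_iR_k(t_i,\alpha)/\mu\le n^{-\varepsilon+o(1)}/\mu.$$

The vector $(|B\cap V_i|)_i$ is multivariate hypergeometric, and so it is negatively associated [21]. Since each $g_i$ is a nonnegative increasing function of one coordinate,
$$\mathbf E\Big[\prod_i(1+g_i)-1\Big]\le\prod_i(1+\mathbf Eg_i)-1\le n^{-\varepsilon+o(1)}/\mu.$$
The variable inside the expectation is at least $\omega_\sigma(B)$ whenever $B$ occurs in $Q(\sigma)$. Summing over $B$ and using Claim 7.4(i), we get $\mathbf EQ(\sigma)\le n^{-\varepsilon+o(1)}$. Now apply Markov's inequality. ∎

Let $Z$ count the clean pairs in $\Omega$ for which $\sigma$ is proper. Each of them is a $q$-coloring of $\mathcal G$. Apply Fact 6.2 in the product space obtained by conditioning on $\mathcal J\subseteq\mathcal I$, with $\mathcal N$ the event that no other $\alpha$-set is independent. For clean $\sigma,\tau$ it gives
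$$\mathbf P[\sigma\text{ proper}\mid\mathcal I=\mathcal J]\ge(1-o(1))e^{-\lambda f},\qquad\mathbf P[\sigma,\tau\text{ proper}\mid\mathcal I=\mathcal J]\le e^{-2\lambda f+\lambda\langle\sigma,\tau\rangle}.$$
The quantity in (5.3) is $o(1)$ in the present range. So Claim 7.5 and Proposition 3.3 yield
$$\frac{\mathbf E[Z^2\mid\mathcal I=\mathcal J]}{\mathbf E[Z\mid\mathcal I=\mathcal J]^2}\le1+o(1)+\frac{e^{o(\alpha)}}{M_j\,\mathbf EZ_{\mathbf t}}\max_M\sum_{M'}e^{-\Delta(M,M')/6}.$$
Here $M,M'$ are matchings of size $j$ in $\mathcal J$, and $\Delta(M,M')$ counts the vertices covered by $M'$ but not by $M$.

Suppose that $|M'\setminus M|=i$. Claim 7.4(ii), applied to the symmetric difference, gives $\Delta(M,M')\ge i\alpha/2$. Given $M$, there are at most $(2\mu)^{2i}$ such $M'$. As $\alpha/\ln n\to\infty$, the sum over $M'$ is at most $2$. By (7.3) the ratio above is $1+o(1)$, and so $Z>0$ w.h.p. ∎

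## 8 The dense case: proof of Theorem 1.3

Now $\alpha=a+1$ and $a=o(\ln n)$. W.h.p. there is no independent $(a+2)$-set. On that event, any coloring has at most $\nu$ classes of size $a+1$ and none larger. So $n\le a\chi+\nu$, which is the lower bound on $\chi$.

If $\mu\to0$, then $\nu=0$ w.h.p. If $\mu\to\infty$, then Lemma 6.3 applies to $F=\nu$ with $\varepsilon_1=0$ and $\varepsilon_2=1$. It remains to prove the upper bound on $\chi$. Put $p_0=n^{1+\varepsilon/4}/\binom na$.

**Lemma 8.1.** *We can couple $\mathcal G$ with a binomial random $a$-uniform hypergraph $\mathcal H$ of edge probability $p_0/2$ so that $\mathcal H$ is independent of $\mathcal I$, and w.h.p. no edge of $\mathcal H$ contains an edge of $\mathcal G$.*

*Proof.* Mark each $a$-set independently with probability $\kappa=n^{1+\varepsilon/4}/\mu_a\le n^{-\varepsilon/2}$, and mark every $(a+1)$-set. Call a set *active* if it is marked and independent. Let $p_B$ be the probability that $B$ is active, so that $p_B=p_0$ when $|B|=a$. Let $\mathcal Y$ be the family of active sets. Then $\mathbf E|\mathcal Y|\le2n^{1+\varepsilon/4}$.

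All sets below have size $a$ or $a+1$. By Lemma 6.1, every $A$ satisfies
$$\sum_{B\not\subseteq A:\ |A\cap B|\ge k}p_B\,\omega(|A\cap B|)\le n^{-2+\varepsilon/3}.\tag{8.1}$$
Let $\mathcal E$ be the event that no two active sets share a $k$-set. Counting each offending pair from a member of minimum size, we deduce from (8.1) that $\mathbf P[\mathcal E]=1-o(1)$.

Sets that pairwise share no $k$-set are active independently. Expanding the product as in Claim 7.4, we get
$$\mathbf E[\omega_{\mathcal Y}(B);\mathcal E]\le\exp\Big(\sum_Yp_Y\big(\omega(|Y\cap B|)-1\big)\Big)\le e^3.$$
Indeed, $Y=B$ contributes at most $1$, the proper subsets of $B$ contribute at most $(a+1)\kappa$, and (8.1) covers the rest. For an $a$-set $A$ and a family $\mathcal J$, put
$$Q_A(\mathcal J)=\sum_{B\ne A:\ |A\cap B|\ge k}p_B\,\omega(|A\cap B|)\,\omega_{\mathcal J}(B).$$
This is increasing in $\mathcal J$, and $\mathbf E[Q_A(\mathcal Y);\mathcal E]=O(n^{-2+\varepsilon/3})$.

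First reveal $\mathcal I$. Then go through the $a$-sets in a fixed order, revealing only whether each is active. When $A$ is reached, let $\mathcal J$ be the family of active sets found so far. Condition on $\mathcal J\subseteq\mathcal Y$ and apply Fact 6.2, using the edge indicators and the indicators of being unmarked as variables. It shows that $A$ is active with conditional probability at least $p_0(1-Q_A(\mathcal J))$.

If $Q_A(\mathcal J)\le1/2$, we can therefore put $A$ into $\mathcal H$ with conditional probability exactly $p_0/2$, and do so only when $A$ is active. Otherwise we put $A$ into $\mathcal H$ according to a fresh coin with success probability $p_0/2$. In both cases the conditional probability is $p_0/2$. So $\mathcal H$ has the required law and is independent of $\mathcal I$.

The expected number of edges added by the second rule on the event $\mathcal E$ is at most
$$p_0\sum_A\mathbf P[Q_A(\mathcal Y)>1/2,\ \mathcal E]=O\big(n^{1+\varepsilon/4}\,n^{-2+\varepsilon/3}\big)=o(1).\qquad∎$$

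We use the following form of a theorem of Frankston, Kahn, Narayanan and Park [10, Theorem 1.6].

**Theorem 8.2 ([10]).** *There is an absolute constant $C$ with the following property. Let $\mathcal F$ be a nonempty family of $h$-subsets of a finite set. Suppose that every set $S$ is contained in at most a $y^{|S|}$ fraction of the members of $\mathcal F$. Then a binomial random subset of density at least $Cy\ln h$ contains a member of $\mathcal F$ with probability tending to one as $h\to\infty$.*

Choose a maximum matching in $\mathcal I$ as a function of $\mathcal I$, and let $V'$ be the set of vertices that it does not cover. Since $\mu\le n^{1-\varepsilon}$, w.h.p. $|V'|\ge n/2$. The hypergraph $\mathcal H$ is independent of $V'$, and we may regard it as containing two independent binomial hypergraphs $\mathcal H_1,\mathcal H_2$ of density $p_0/4$.

Write $|V'|=ha+r$ with $0\le r<a$. W.h.p. $\mathcal H_1$ has an edge inside $V'$, because the expected number of such edges is $n^{1+\varepsilon/4-o(1)}$. If $r>0$, take $r$ vertices of this edge as one color class.

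A uniformly random partition of the remaining $ha\ge n/3$ vertices into $a$-sets contains $i$ given disjoint $a$-sets with probability $(h)_i\,a!^i/(ha)_{ia}$. This is at most $y^i$, where
$$y=h\,a!\Big(\frac e{ha}\Big)^a\le\frac{n(3e)^a}{\binom na}=\frac{n^{1+o(1)}}{\binom na}.$$
Thus $p_0/4\ge Cy\ln h$. By Theorem 8.2, w.h.p. $\mathcal H_2$ contains such a partition. By Lemma 8.1, w.h.p. all the classes that we have chosen are independent in $\mathcal G$. Their number is
$$\nu+\Big\lceil\frac{n-(a+1)\nu}a\Big\rceil=\Big\lceil\frac{n-\nu}a\Big\rceil,$$
which completes the proof of Theorem 1.3. ∎
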